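# Learning in revenue management: A short proof of the bias and mean squared error of the arrival-based demand estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller tests $k\ge 2$ prices for equal lengths of time. Arrivals are Poisson, purchase decisions are independent Bernoulli variables, and inventory does not bind during the test. For this setting, Avramidis (2013, Proposition 3) gave the bias and mean squared error of the estimator that multiplies the pooled arrival rate by the observed purchase frequency at each price. We give a shorter, self-contained proof of all parts of that result, after correcting misprints in its statement. The proof isolates the arrivals that the estimator discards when a price attracts no customer. The first two moments of this count give the bias and the correction term in the mean squared error directly. We also show that a constant whose finiteness was assumed in the original is at most 2.

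**Keywords:** Applied Probability; Revenue Management; Poisson Process; Demand Estimation; Mean Squared Error.

## 1 Introduction

A seller who does not know how demand responds to price can spend part of the sale horizon testing prices, and then act on the resulting estimates. How long to test depends on how accurate those estimates are, so it is useful to know their error exactly.

In the model of Gallego and van Ryzin (1994), demand is Poisson with a known, price-dependent rate. Besbes and Zeevi (2009, 2012) treat the rate as unknown and estimate it from the sale count at each test price. Avramidis (2013) lets the seller observe arrivals as well. The arrival rate does not depend on price, so it can be estimated from the whole test and multiplied by the purchase frequency at each price. The main result there, Proposition 3, gives the bias and mean squared error (MSE) of this product under Poisson arrivals, independent purchases, equal test periods and no stock-out. Its proof passes through the uncentered second moment of the estimator. The pooled count is squared and expanded twice, the bias is substituted, and a final reduction to the stated formula is left to the reader.

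We prove the result under the same assumptions without the second expansion, the substitution or the reduction. The conditional mean of the estimator is proportional to $N-W$, where $N$ is the total arrival count and $W$ is the count discarded when the price in question sees no arrival. Since $W$ is either $0$ or $N$, we have $NW=W^2$. Beyond the conditional variance, the MSE therefore requires only the variance of $N$ and two moments of $W$.

The tools are standard. Conditioning on the arrival counts, and the calculation of the conditional variance, follow Avramidis (2013). Treating an empty cell separately is familiar from partitioning regression (Györfi et al., 2002, Chapter 4) and off-policy evaluation (Li et al., 2014, Proposition 2). Our bound on the inverse Poisson moment uses the device applied to the binomial law in Györfi et al. (2002, Lemma 4.1). A later article, Avramidis (2020), also studies pricing with unknown arrival rate and price sensitivity. We have not seen its proofs, and our comparison is with the 2013 paper.

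Section 2.1 defines the estimator, Section 2.2 states and proves the result, and Section 2.3 compares the two proofs. Section 3 concludes. The Appendix documents the misprints.

## 2 Learning of an Unknown Demand

Fix prices $p_1,\dots,p_k$, with $k\ge2$, and a learning time $\tau>0$.

**Assumption 1** *Arrivals form a Poisson process of rate $\lambda>0$. A customer who is offered $p_i$ buys with probability $q_i$, independently of the arrival process and of all other customers.*

### 2.1 Estimation Method

The prices are posted in turn, each for time $\tau/k$. Let $A_i$ and $S_i$ count the arrivals and sales at price $p_i$, and put $A=(A_1,\dots,A_k)$. The demand rate $\lambda q_i$ is estimated by $\hat\lambda\hat q_i$, where

$$
\hat\lambda:=\frac1\tau\sum_{j=1}^kA_j,\qquad \hat q_i:=\frac{S_i}{A_i}\,1_{A_i>0}. \tag{1}
$$

An expression multiplied by an indicator is taken to be zero when the indicator is zero.

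As in the original proof, *no stock-out* means that inventory places no constraint on the counts; it does not mean conditioning on an event. The $A_j$ are then independent Poisson$(\lambda\tau/k)$ variables and, given $A$, the count $S_i$ is Binomial$(A_i,q_i)$.

### 2.2 Bias and Mean Squared Error

The following is Proposition 3 of Avramidis (2013), corrected as described in the Appendix, together with the bound $c_0\le2$.

**Proposition 1** *Let $X_x$ be Poisson$(x)$, and define $h(x):=\mathbb E[X_x^{-1}1_{X_x>0}]$ and $c_0:=\sup_{x>0}xh(x)$. Put $\alpha:=(k-1)/k$, $\rho:=1-e^{-\lambda\tau/k}$, and*

$$
c_1:=h\!\left(\frac{\lambda\tau}{k}\right)+2\rho+\frac1{k-1},\qquad c_2:=\alpha(1-2\lambda\tau)+\alpha^2\lambda\tau. \tag{2}
$$

*Then $c_0\le2$. Under Assumption 1 and no stock-out, the following hold for each $i$ (with $q_i>0$ in (3), so that the ratio is defined):*

$$
B:=\frac{\mathbb E[\hat\lambda\hat q_i]-\lambda q_i}{\lambda q_i}=\alpha(\rho-1)=-\alpha e^{-\lambda\tau/k}, \tag{3}
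$$

$$
\mathbb E[\operatorname{Var}(\hat\lambda\hat q_i\mid A)]=q_i(1-q_i)\left[\lambda^2\alpha^2h\!\left(\frac{\lambda\tau}{k}\right)+\lambda\tau^{-1}\alpha c_1\right] \tag{4}
$$

$$
\le q_i(1-q_i)\,\lambda\tau^{-1}\left[c_0k\alpha^2+c_1\alpha\right], \tag{5}
$$

$$
\mathbb E[(\hat\lambda\hat q_i-\lambda q_i)^2]=\mathbb E[\operatorname{Var}(\hat\lambda\hat q_i\mid A)]+q_i^2\lambda\tau^{-1}\left(1-e^{-\lambda\tau/k}\,c_2\right). \tag{6}
$$

**Proof.** Write $q=q_i$, $\mu=\lambda\tau$, $m=\mu/k$ and $r=\mu-m=\alpha\mu$. Put

$$
R:=\sum_{j\ne i}A_j,\qquad N:=A_i+R,\qquad W:=R\,1_{A_i=0}.
$$

Here $N$ is Poisson$(\mu)$, while $R$ is Poisson$(r)$ and independent of $A_i$. In particular, $\mathbb EW=e^{-m}r$ and $\mathbb EW^2=e^{-m}(r+r^2)$.

Given $A$, the variable $Y:=\tau\hat\lambda\hat q_i$ is $N$ times a binomial proportion if $A_i>0$, and is zero otherwise. Thus

$$
\mathbb E[Y\mid A]=q(N-W),\qquad \operatorname{Var}(Y\mid A)=q(1-q)\left(\frac{R^2}{A_i}+2R+A_i\right)1_{A_i>0}.
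$$

Taking expectations,

$$
\mathbb EY=q(\mu-e^{-m}r),\qquad \mathbb E[\operatorname{Var}(Y\mid A)]=q(1-q)\left[(r^2+r)h(m)+2r\rho+m\right].
$$

These are (3) and (4), because $r=\alpha\lambda\tau$ and $m=r/(k-1)$.

Next, a conditional MSE is the conditional variance plus the squared conditional bias, so

$$
\mathbb E[(Y-q\mu)^2]=\mathbb E[\operatorname{Var}(Y\mid A)]+q^2\,\mathbb E[(N-\mu-W)^2].
$$

As $W$ is either $0$ or $N$, we have $(N-\mu-W)^2=(N-\mu)^2-(W^2-2\mu W)$. The expectation of this is

$$
\mu-e^{-m}\left[r(1-2\mu)+r^2\right]=\mu\,(1-e^{-m}c_2), \tag{7}
$$

and division by $\tau^2$ gives (6).

Finally, (5) follows from $h(m)\le c_0/m$. Since $1/n\le2/(n+1)$ for $n\ge1$, we have $xh(x)\le2\sum_{n\ge1}e^{-x}x^{n+1}/(n+1)!\le2$, so $c_0\le2$. $\square$

### 2.3 Comparison with the Earlier Proof

The two proofs obtain (4) in the same way. They differ on the MSE formula (6). In our notation, the route of Avramidis (2013, equations (16) and (20)) expands $\mathbb E[N^2 1_{A_i>0}]$ into three terms and inserts the bias. It then remains to verify that

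$$
\rho\,r(1+r)+2rm+m(1+m)-\mu^2(1+2B)=\mu\,(1-e^{-m}c_2).
$$

Each of the four terms on the left is of order $\mu^2$ as $\mu\to\infty$ with $k$ fixed, and the answer, of order $\mu$, appears only after they cancel.

The proof above never forms these terms, and it does not use (3) to obtain (6). In (7), the leading term is the variance of $N$, and the bracket is $\mu c_2$ term by term. This also explains the constant: $\mu e^{-m}c_2=\mathbb E[W(W-2\mu)]$ accounts exactly for the event that the $i$-th price sees no customer.

## 3 Conclusion

Under Poisson arrivals, independent purchases, equal test periods and no stock-out, the error of the arrival-based estimator has three sources. Purchase decisions contribute (4), and the total arrival count contributes $q_i^2\lambda/\tau$. The discarded count $W$ contributes all of the bias and the remaining term of the MSE. Once $W$ is singled out, the exact formulas follow from the binomial and Poisson means and variances. The error when inventory can run out during learning is not covered, here or in the original result.

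## Appendix

*Misprints in the original statement.* Proposition 1 differs in four places from the text of Avramidis (2013, Proposition 3) available to us. Equation numbers in this Appendix refer to that paper unless stated otherwise.

(a) The original defines $\rho$ through $X_{\tau/k}$. Its accompanying identity $\rho-1=-e^{-\lambda\tau/k}$ requires $X_{\lambda\tau/k}$.

(b) The last member of (9) lacks a minus sign, as the preceding member $\alpha(\rho-1)$ shows.

(c) The constant $c_0$ is printed as $\sup_x h(x)/x$, which is at most 1 because $h(x)\le\mathbb P(X_x>0)\le x$. With that definition, (11) fails for $\lambda\tau/k=4$ and $0<q_i<1$, since $4h(4)\approx1.294$. The Monte Carlo estimate reported there, a maximum of $1.296$ at $4.18$, fits the function $xh(x)$: summing the series gives $4.18\,h(4.18)\approx1.295$.

(d) The last factor of (12) is printed as $(1-e^{-\lambda\tau/k})c_2$, and $c_2$ is printed with $1-2\lambda$ in place of $1-2\lambda\tau$. Consider the first row of Table 1 there, where $\lambda=30$, $k=3$, $\tau=1.856$ and $(q_1,q_2,q_3)=(5/6,1/2,1/6)$. The printed formula gives a negative summed MSE, about $-203$. Our formula (6) gives $26.6+15.7=42.3$, which is the tabulated value.
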